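\documentclass[final,10pt,times,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{smatrix}{\left[\begin{smallmatrix}}{\end{smallmatrix}\right]}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\hL}{\widehat{\mathsf{L}}}
\newcommand{\hU}{\widehat{\mathsf{U}}}
\DeclareMathOperator{\Left}{Left}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{frontmatter}
\title{Bruhat generators for quasiseparable matrices in one sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matrix is quasiseparable of order $s$ when $s$ is the largest rank of a block
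lying strictly on one side of its diagonal. Pernet and Storjohann proved that,
for an $n\times n$ matrix of order $s\geq 1$ over a field, the order and a
compact Bruhat representation of size $O(sn)$ can be computed in
$O(s^{\omega-2}n^2)$ field operations, and that this representation can be
applied to $t\leq s$ vectors in $O(st^{\omega-2}n)$ operations. Here
$2<\omega\leq 3$ is a feasible exponent for matrix multiplication. We give a
short self-contained proof of this theorem. The generator is a truncation of
schoolbook Gaussian elimination, and it is obtained by eliminating, from top to
bottom, submatrices of the input with at most $2s+1$ rows. These eliminations
permute neither rows nor columns, their cost need not be rank sensitive, and
only a set of row indices is passed from one to the next.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Quasiseparable matrices form a class that contains the banded matrices and their
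inverses. Following \citet{EiGo99}, we describe it by the ranks of the
off-diagonal blocks.

\begin{definition}
The quasiseparable orders of an $n\times n$ matrix $\mat M$ are
\[
r_L=\max_{1\leq k<n}\rank(\mat M_{k+1..n,1..k})
\quad\text{and}\quad
r_U=\max_{1\leq k<n}\rank(\mat M_{1..k,k+1..n}).
\]
Its order is $s=\max(r_L,r_U)$.
\end{definition}

Such a matrix can be stored with $O(sn)$ coefficients, although its triangular
parts may have rank $n-1$ even for $s=1$. Two ways of doing so are relevant here.

\paragraph{The sequentially semiseparable representation}
This format (SSS) cuts the matrix into $s\times s$ blocks and expresses each
off-diagonal block as a product of small matrices \citep{CDGPSVW05,EiGo05}. It
is built by a sweep over the block rows, each of which is factored together with
a remainder left by the previous step. \citet[Algorithm~3.1]{PSV23} showed that
this takes $O(s^{\omega-2}n^2)$ operations over any field. The sweep takes a
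bound on $s$ as input, and does not produce the rank profile matrix.

\paragraph{The Bruhat representation}
\citet{Per16} and \citet{PS18} related quasiseparability to the rank profile
matrix of \citet{DPS17}. They obtained an algorithm that finds $s$, and a
generator that is smaller than the SSS one and depends on no grid. Their
algorithm computes a PLUQ decomposition of one quadrant, updates two other
quadrants, and recurses on both. The analysis imports a rank sensitive PLUQ
algorithm that reveals the rank profile matrix, and a theorem stating that its
factors stay triangular when conjugated by the permutations. It then merges three
such decompositions into one. The later variant of
\citet[Algorithm~3.3]{PSV23} delays the updates and refers to the same proof for
its correctness. We know of no other proof.

\paragraph{Contribution}
We give a simpler proof of the following statement, which gathers Theorems~10,
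20 and~24 of \citet{PS18} with their bounds on size and on multiplication. It
concerns left triangular matrices, to which both triangular parts of $\mat M$
reduce. The terms are defined in Sections~\ref{sec:prelim} and~\ref{sec:rep}.

\begin{theorem}[Pernet and Storjohann]\label{th:main}
Let $\mat A$ be an $n\times n$ left triangular matrix of order $s\geq1$ over a
field, and let $2<\omega\leq3$ be a feasible exponent for matrix multiplication.
\begin{enumerate}
\item[(i)] Given only $\mat A$, one can compute $s$, the left triangular part
$\mathcal R$ of the rank profile matrix, and a Bruhat generator
$(\mathcal L,\mathcal R,\mathcal U)$ in $O(s^{\omega-2}n^2)$ field operations.
\item[(ii)] This generator satisfies
$\mat A=\Left(\mathcal L\mathcal R^T\mathcal U)$, and each of $\mathcal L$ and
$\mathcal U$ has at most $s(n-s)$ non-zero entries.
\item[(iii)] Rearranging its entries gives $\mat A=\Left(\mat C\mat R\mat E)$,
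where $\mat R$ is a permutation matrix and $\mat C,\mat E^T$ are
$s$-overlapping column echelon forms, and then a compact Bruhat representation
of size $O(sn)$.
\item[(iv)] From any compact Bruhat representation of $\mat A$, the product by an
$n\times t$ matrix, $t\leq s$, can be computed in $O(st^{\omega-2}n)$ field
operations.
\end{enumerate}
\end{theorem}

The proof rests on one observation. In schoolbook elimination, a row whose pivot
lies beyond column $w$ has no effect on the first $w$ columns. Below row $k$ only
the first $n-k$ columns matter, and at most $s$ of the first $k$ rows have their
pivot there. The elimination can therefore be restarted from these few rows of
the input. We take as many new rows as old ones, plus one, so that $s$ need not
be known. Table~\ref{tab:compare} lists what this replaces.

\begin{table}[htbp]
\centering\small
\begin{tabular}{p{.16\textwidth}p{.38\textwidth}p{.35\textwidth}}
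\toprule
 & \citet{PS18} & This paper\\
\midrule
Elimination & Imported: rank sensitive PLUQ revealing the rank profile matrix,
and triangularity of its conjugated factors & Row elimination without
permutations (Lemmas~\ref{lem:rank} and~\ref{lem:cost})\\[2pt]
Construction & Recursion on quadrants, merging three PLUQ decompositions &
One loop over submatrices of the input (Lemma~\ref{lem:local})\\[2pt]
Recovering $\mat A$ & Two lemmas on truncated products, and the imported
triangularity & One chain of inequalities (Lemma~\ref{lem:trunc})\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:compare}
\end{table}

The sweep has the same shape as the SSS construction. Our contribution is to show
that such a sweep yields the order, the pivots and the Bruhat generator itself.
The counting of pivots in leading submatrices, the folding in
Section~\ref{sec:compact} and the splitting of the product in
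Section~\ref{sec:mul} are ideas of \citet{PS18}, which we prove again in our
setting. We do not improve the asymptotic costs or optimize constants. The
recursive rank revealing (RRR) format, a separate construction of their paper,
is not treated.

\paragraph{Outline}
Section~\ref{sec:prelim} sets up row elimination. Section~\ref{sec:order}
presents the sweep. Section~\ref{sec:rep} identifies its output with the Bruhat
representations, which proves (i)--(iii), and Section~\ref{sec:mul} proves~(iv).

\paragraph{Notations}
We write $a..b$ for $\{a,\dots,b\}$, and $\mat A_{I,J}$ for the submatrix with
rows $I$ and columns $J$; a star selects all indices. Rows and columns of a
submatrix keep their original labels. Costs count field operations, including
zero tests. That $\omega$ is feasible means that two $m\times m$ matrices can be
multiplied in $O(m^\omega)$ operations.

\section{Preliminaries}\label{sec:prelim}

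\subsection{Left triangular matrices}\label{sec:left}

For an $n\times n$ matrix $\mat A$, let $\Left(\mat A)$ be obtained by setting to
zero the entries $(i,j)$ with $i+j>n$. The matrix is \emph{left triangular} if
$\mat A=\Left(\mat A)$, and its \emph{order} then means the largest of the ranks
\[
r_k=\rank(\mat A_{1..k,1..n-k}),\qquad 0\leq k\leq n.
\]
Reversing the rows of the strictly lower part of $\mat M$, or the columns of its
strictly upper part, gives a left triangular matrix of order $r_L$ or $r_U$
respectively.

\subsection{Row elimination}

The \emph{pivot} of a non-zero row is its leftmost non-zero entry. To
\emph{clear row $i$ by row $p$} is to subtract from row $i$ the multiple of row
$p$ that creates a zero in the pivot column of row $p$. If row $p$ is zero, the
multiplier is $0$. The \emph{elimination} of a matrix $\mat W$ is the following
procedure:
\begin{center}
for $i=1,2,\dots$, clear row $i$ by rows $1,\dots,i-1$, in this order.
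\end{center}
Its result is the pair $(\mat L,\mat U)$, where $\mat U$ is the final matrix and
$\mat L$ is unit lower triangular, $\mat L_{i,p}$ being the multiplier used to
clear row $i$ by row $p$. Thus $\mat W=\mat L\mat U$. Let $j_p$ be the pivot
column of row $p$ of $\mat U$, with $j_p=\infty$ for a zero row. Then
\begin{equation}\label{eq:zero}
\text{once cleared by a non-zero row $p$, row $i$ stays zero in column $j_p$.}
\end{equation}
Indeed, by induction on $i$, the rows $p+1,\dots,i-1$ used afterwards vanish in
that column. In particular the pivots of $\mat U$ lie in distinct columns.

The elimination reduces to matrix multiplication by the row halving of
\citet{IMH82}.

\begin{lemma}\label{lem:cost}
The result of the elimination of a matrix with $m\leq n$ rows and at most $n$
columns can be computed in $O(m^{\omega-1}n)$ operations.
\end{lemma}

\begin{proof}
Append zero rows so that $m$ is a power of two. For $m=1$, locate the pivot.
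Otherwise eliminate the top half recursively. Let $\mat V$ consist of the
resulting non-zero rows, and let $J$ list their pivot columns in the order of
the rows. By~\eqref{eq:zero}, $\mat V_{*,J}$ is upper triangular and invertible.
Clearing the bottom half $\mat B$ by the top rows turns it into
$\mat B-\mat X\mat V$, where $\mat X$ holds the multipliers. By~\eqref{eq:zero}
this matrix vanishes on $J$, so $\mat X=\mat B_{*,J}(\mat V_{*,J})^{-1}$. What
remains is the elimination of $\mat B-\mat X\mat V$, done recursively.

The triangular inverse costs $O(m^\omega)$, by recursive use of
\[
\begin{bmatrix}\mat F&\mat G\\&\mat H\end{bmatrix}^{-1}=
\begin{bmatrix}\mat F^{-1}&-\mat F^{-1}\mat G\mat H^{-1}\\&\mat H^{-1}\end{bmatrix}.
\]
Hence the cost satisfies $T(m)\leq2T(m/2)+O(m^{\omega-1}n)$ and $T(1)=O(n)$,
which gives the bound since $\omega>2$.
\end{proof}

\subsection{The rank profile matrix}

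The \emph{rank profile matrix} $\mathcal R_{\mat W}$ is the $\{0,1\}$-matrix,
with at most one $1$ in each row and column, whose leading submatrices have the
same ranks as those of $\mat W$ \citep{DPS17}. It is unique, because the numbers
of ones in all leading submatrices determine every entry.

\begin{lemma}\label{lem:rank}
Let $\mat W=\mat L\mat U$, where $\mat L$ is invertible lower triangular and the
pivots $(p,j_p)$ of $\mat U$ lie in distinct columns. Then
\[
\rank(\mat W_{1..a,1..b})=\#\{p\leq a: j_p\leq b\}.
\]
Thus the ones of $\mathcal R_{\mat W}$ are at the pivots of $\mat U$.
\end{lemma}

\begin{proof}
We have $\mat W_{1..a,1..b}=\mat L_{1..a,1..a}\mat U_{1..a,1..b}$. The first
factor is invertible. The non-zero rows of the second are those with
$j_p\leq b$, and they are independent as their pivot columns are distinct.
\end{proof}

This fact is well known: see the lexicographic pivoting of \citet{DPS17}, the
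pairing lemma of \citet{CEM06}, or \citet[Lemma~1]{Oku26}. Entry $(i,j)$ of
$\mathcal R_{\mat W}$ depends only on $\mat W_{1..i,1..j}$. For an arbitrary
square matrix $\mat W$, Theorem~\ref{th:main} applied to $\Left(\mat W)$
therefore gives $\Left(\mathcal R_{\mat W})$ as well.

\section{Computing the order of quasiseparability}\label{sec:order}

From now on $\mat A$ is left triangular of order $s\geq1$, and $(\mat L,\mat U)$
is the result of its elimination. We will only compute a small part of this pair.

\subsection{Active rows}

Say that row $p$ is \emph{active at $k$} if $p\leq k\leq n-j_p$, and let $P_k$ be
the set of rows active at $k$. We borrow the word from the similar count of state
space dimensions in \citet{For11}. Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:active}
|P_k|=r_k\leq s.
\end{equation}
Define the \emph{truncated factors} $\hL$ and $\hU$ by keeping the entries
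\[
\mat L_{k,p}\quad\text{and}\quad\mat U_{p,n-k}\qquad(1\leq k<n,\ p\in P_k)
\]
and setting all others to zero. Row $p$ of $\mat U$ is kept on the columns
$j_p..n-p$, so $\hU=\Left(\mat U)$.

\begin{lemma}\label{lem:trunc}
We have $\mat A=\Left(\hL\hU)$, and each of $\hL$ and $\hU$ has at most $s(n-s)$
non-zero entries.
\end{lemma}

\begin{proof}
Let $i+j\leq n$. A non-zero term of
$\mat A_{i,j}=\sum_p\mat L_{i,p}\mat U_{p,j}$ has
\[
p\leq i\leq n-j\leq n-j_p .
\]
So $p$ is active at $i$ and at $n-j$, and both entries are kept. Each factor
keeps $\sum_k r_k$ entries. Since $r_k\leq\min(s,k,n-k)$ and $2s\leq n$, this
sum is at most $\sum_{a=1}^s(n-2a+1)=s(n-s)$.
\end{proof}

For example, over $\mathbb Q$,
\[
\mat A=\begin{smatrix}1&2&3&0\\2&4&0&0\\5&0&0&0\\0&0&0&0\end{smatrix}
=\begin{smatrix}1&0&0&0\\2&1&0&0\\5&5/2&1&0\\0&0&0&1\end{smatrix}
\begin{smatrix}1&2&3&0\\0&0&-6&0\\0&-10&0&0\\0&0&0&0\end{smatrix}
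\]
has rank $3$ and order $1$. Only row $1$ is ever active, and $\mat A$ is
recovered from the first column of $\mat L$ and the first row of $\mat U$.

\subsection{A sweep over the rows}

The next lemma allows the elimination to be restarted from a few rows of
$\mat A$.

\begin{lemma}\label{lem:local}
Let $K\subseteq1..b$ contain every $p\leq b$ with $j_p\leq w$, and let
$(\mat L',\mat U')$ be the result of the elimination of $\mat A_{K,1..w}$. Then
$\mat U'=\mat U_{K,1..w}$, and $\mat L'_{i,p}=\mat L_{i,p}$ for all $i,p\in K$
with $j_p\leq w$.
\end{lemma}

\begin{proof}
We use induction on $i\in K$, and follow the first $w$ entries of row $i$ through
both eliminations. Initially they agree. Consider $p=1,\dots,i-1$ in turn. If
$j_p>w$, then in each elimination row $p$ is absent or zero on these columns, so
it changes nothing there. If $j_p\leq w$, then $p\in K$, and row $p$ is the same
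in both eliminations on these columns, which contain its pivot. Both then use the
same multiplier and obtain the same entries.
\end{proof}

Algorithm~\ref{alg:sweep} applies this to the rows active at $k$, followed by the
next $|P_k|+1$ rows.

\begin{algorithm}[htbp]
\caption{\texttt{Sweep}}\label{alg:sweep}
\begin{algorithmic}[1]
\Require $\mat A$, an $n\times n$ left triangular matrix
\Ensure its order $s$ and its truncated factors $\hL,\hU$
\State $k\gets0$; $P_0\gets\emptyset$; $\hL\gets\mat 0$; $\hU\gets\mat 0$
\While{$k<n$}
  \State $b\gets\min(n,\,k+|P_k|+1)$; $K\gets P_k\cup(k+1..b)$
  \State $(\mat L',\mat U')\gets$ elimination of $\mat A_{K,1..n-k}$
     \Comment{Lemma~\ref{lem:cost}}
  \For{$i=k+1,\dots,b$}
    \State $P_i\gets\{p\in K: p\leq i$ and row $p$ of $\mat U'$ has a pivot in
       $1..n-i\}$
    \State $\hL_{i,P_i}\gets\mat L'_{i,P_i}$;
       $\hU_{i,1..n-i}\gets\mat U'_{i,1..n-i}$
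  \EndFor
  \State $k\gets b$
\EndWhile
\State \Return $\max_i|P_i|$, $\hL$, $\hU$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:sweep}
Algorithm~\ref{alg:sweep} computes $s$, $\hL$ and $\hU$ in $O(s^{\omega-2}n^2)$
operations. The ones of $\Left(\mathcal R_{\mat A})$ are at the pivots of $\hU$.
\end{theorem}

\begin{proof}
Suppose that $P_k$ is correct at the start of a pass. Then $K$ contains every
$p\leq b$ with $j_p\leq n-k$, so Lemma~\ref{lem:local} applies with $w=n-k$. For
$k<i\leq b$ we have $n-i<w$. Hence $P_i$ and the $i$-th rows of $\hL$ and $\hU$
are read correctly from $(\mat L',\mat U')$. In particular $P_b$ is correct for
the next pass. The order is given by~\eqref{eq:active}, and the last assertion
follows from Lemma~\ref{lem:rank} and $\hU=\Left(\mat U)$.

A pass with $d=|P_k|+1\leq s+1$ eliminates fewer than $2d$ rows, at a cost of
$O(d^{\omega-1}n)=O(d\,s^{\omega-2}n)$. Every pass but the last increases $k$ by
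$d$, so the values of $d$ add up to at most $n+s+1$.
\end{proof}

\section{The structured representations}\label{sec:rep}

No arithmetic remains to be done: both representations of \citet{PS18} are
arrangements of the entries of $\hL$ and $\hU$.

\subsection{The Bruhat representation}

Let $r=\rank(\mat A)$. A \emph{PLUQ decomposition} is a factorization
$\mat A=\mat P\mat L_0\mat U_0\mat Q$ with permutation matrices $\mat P,\mat Q$,
an $n\times r$ unit lower triangular $\mat L_0$ and an $r\times n$ upper
triangular $\mat U_0$.

\begin{definition}
A Bruhat generator of $\mat A$ is a triple
\[
\mathcal L=\Left(\mat P\begin{bmatrix}\mat L_0&\mat 0\end{bmatrix}\mat Q),\qquad
\mathcal R=\Left(\mathcal R_{\mat A}),\qquad
\mathcal U=\Left(\mat P\begin{smatrix}\mat U_0\\\mat 0\end{smatrix}\mat Q)
\]
coming from a PLUQ decomposition with
$\mat P\begin{smatrix}\mat I_r&\\&\mat 0\end{smatrix}\mat Q=\mathcal R_{\mat A}$.
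\end{definition}

\begin{proposition}
The triple $(\mathcal L,\mathcal R,\mathcal U)=(\hL\mathcal R,\mathcal R,\hU)$ is
a Bruhat generator of $\mat A$, and $\mathcal L\mathcal R^T\mathcal U=\hL\hU$.
\end{proposition}

\begin{proof}
Let $N=\{p_1<\dots<p_r\}$ index the non-zero rows of $\mat U$. Choose permutation
matrices with $\mat P_{p_a,a}=\mat Q_{a,j_{p_a}}=1$ for $a\leq r$. Then
$\mat L_0=\mat P^T\mat L_{*,N}$ is unit lower triangular,
$\mat U_0=\mat U_{N,*}\mat Q^T$ is upper triangular by~\eqref{eq:zero}, and
$\mat A=\mat P\mat L_0\mat U_0\mat Q$. By Lemma~\ref{lem:rank} and the choice of
the permutations,
\[
\mat P\begin{smatrix}\mat I_r&\\&\mat 0\end{smatrix}\mat Q=\mathcal R_{\mat A},\qquad
\mat P\begin{bmatrix}\mat L_0&\mat 0\end{bmatrix}\mat Q=\mat L\mathcal R_{\mat A},\qquad
\mat P\begin{smatrix}\mat U_0\\\mat 0\end{smatrix}\mat Q=\mat U.
\]
For $p\in N$ and $k\geq p$, the product $\mat L\mathcal R_{\mat A}$ places
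$\mat L_{k,p}$ at $(k,j_p)$, where $\Left$ keeps it exactly when $p\in P_k$. So
$\Left(\mat L\mathcal R_{\mat A})=\hL\mathcal R$. Finally
$\mathcal R\mathcal R^T$ is diagonal, with a $1$ for each non-zero row of $\hU$,
so $\mathcal R\mathcal R^T\hU=\hU$.
\end{proof}

With Theorem~\ref{th:sweep} and Lemma~\ref{lem:trunc}, this proves parts (i)
and~(ii) of Theorem~\ref{th:main}.

\subsection{The compact Bruhat representation}\label{sec:compact}

The \emph{span} of a non-zero column is the interval of row indices from its
first to its last non-zero entry. In a \emph{column echelon form}, the spans
start at strictly increasing indices. A matrix is \emph{$s$-overlapping} if no
index lies in more than $s$ spans. Equivalently, among any $s+1$ spans two are
disjoint, since pairwise intersecting intervals have a common point.

\begin{definition}
A compact Bruhat representation of $\mat A$ is a decomposition
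$\mat A=\Left(\mat C\mat R\mat E)$, where $\mat R$ is a permutation matrix and
$\mat C,\mat E^T$ are $s$-overlapping column echelon forms, each stored as
$\mat D+\mat S\mat T$. Here $\mat D$ is block diagonal and $\mat S$ is block
sub-diagonal for one partition, whose block columns have width $s$ (at most $s$
for the last), and $\mat T$ is a lower triangular $\{0,1\}$-matrix with a single
$1$ in each row.
\end{definition}

This takes at most $4sn$ field elements and $O(n)$ indices.

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
Column $p$ of $\hL$ and row $p$ of $\hU$ are non-zero exactly when
$p\leq n-j_p$. Let $\mat C$ consist of these columns, and $\mat E$ of these rows
sorted by $j_p$. Then $\mat C$ and $\mat E^T$ are column echelon forms, and
$\hL\hU=\mat C\mat R\mat E$ for the permutation $\mat R$ that undoes the sorting.
If $k$ lies in the span of column $p$ of $\hL$, or $n-k$ in that of column $p$
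of $\hU^T$, then $p\in P_k$. By~\eqref{eq:active}, both forms are
$s$-overlapping.

We now fold $\mat C$; the case of $\mat E^T$ is identical. Cut the columns into
slices of width $s$. For $a\geq2$, start block row $a$ at the first non-zero row
$k_a$ of slice $a$. Then $\mat C$ is block lower triangular; let $\mat D$ be its
block diagonal. A column of an earlier slice that is non-zero in block row $a$
has $k_a$ in its span, so there are at most $s$ such columns. Their pieces in
block row $a$ therefore fit in block $(a,a-1)$: leave those of slice $a-1$ in
place, and move the others to zero columns of that block. This defines $\mat S$.
Put $\mat T_{x,y}=1$ if column $x$ received a piece of column $y<x$, and
$\mat T_{x,x}=1$ if it received none. Multiplication by $\mat T$ returns every
piece to its column, so $\mat C=\mat D+\mat S\mat T$.
\end{proof}

\section{Computing with a compact Bruhat representation}\label{sec:mul}

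\subsection{Recovering truncated factors}

Any compact Bruhat representation, whatever its origin, yields truncated factors
in $O(sn)$ operations. Unfold $\mat C$ and $\mat E$ as sparse matrices. Start from
$\mat L=\mat I_n$ and $\mat U=\mat 0$. For each column of $\mat C$, with span
starting at $p$, make it column $p$ of $\mat L$, and make the matching row of
$\mat R\mat E$ row $p$ of $\mat U$. This pair meets the hypotheses of
Lemma~\ref{lem:rank}, and $\Left(\mat L\mat U)=\mat A$. Nothing else was used
in~\eqref{eq:active} and Lemma~\ref{lem:trunc}, so both hold for the sets $P_k$
and the factors $\hL,\hU$ defined from this pair.

\subsection{Multiplication by a tall and skinny matrix}

Algorithm~\ref{alg:apply} produces the rows of $\mat A\mat B$ from bottom to top,
$t$ at a time, while accumulating $\hU\mat B$.

\begin{algorithm}[htbp]
\caption{\texttt{Apply}}\label{alg:apply}
\begin{algorithmic}[1]
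\Require truncated factors $\hL,\hU$ of $\mat A$, and an $n\times t$ matrix
  $\mat B$ with $t\leq s$
\Ensure $\mat Y=\mat A\mat B$
\State $\mat Y\gets\mat 0_{n\times t}$; $\mat Z\gets\mat 0_{n\times t}$; $b\gets n-1$
\While{$b\geq1$}
  \State $a\gets\max(1,b-t+1)$; $I\gets a..b$; $J\gets n-b..n-a$; $K\gets P_a\cup I$
  \State $\mat F\gets\hL_{I,K}\hU_{K,J}$, with the entries $(i,j)$, $i+j>n$, set to zero
  \State $\mat Y_{I,*}\gets\hL_{I,K}\mat Z_{K,*}+\mat F\mat B_{J,*}$\label{step:Y}
  \State $\mat Z_{K,*}\gets\mat Z_{K,*}+\hU_{K,J}\mat B_{J,*}$;
     $b\gets a-1$\label{step:Z}
\EndWhile
\State \Return $\mat Y$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}(iv)]
A row active at some $k\in I$ belongs to $I$ or is already active at $a$. Hence
$\hL_{I,*}$ vanishes outside the columns $K$, and $\hU_{*,J}$ vanishes outside
the rows $K$. Step~\ref{step:Z} thus ensures that each pass starts with
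\[
\mat Z=\hU_{*,H}\mat B_{H,*},\qquad H=1..n-b-1.
\]
By Lemma~\ref{lem:trunc}, $\mat A_{I,*}$ equals $\hL_{I,K}\hU_{K,H}$ on the
columns $H$, equals $\mat F$ on the columns $J$, and is zero further right. So
Step~\ref{step:Y} is correct. Row $n$ of $\mat A\mat B$ is zero.

Since $|K|\leq s+t\leq2s$, each of the four products in a pass splits into
$O(s/t)$ products of matrices of size at most $t\times t$. There are at most
$\lceil n/t\rceil$ passes, for a total of $O(st^{\omega-2}n)$.
\end{proof}

\begin{remark}
\citet[Section~6.2]{PS18} use slices of height $s$. Forming the blocks that
correspond to $\mat F$ is then charged $O(s^{\omega-1}n)$ in total, which for
small $t$ has to be counted as a precomputation. Slices of height $t$ need none.
\end{remark}

\begin{corollary}
Let $\mat M$ be an $n\times n$ quasiseparable matrix of order $s\geq1$. Its orders
$(r_L,r_U)$ and a representation of size $O(sn)$ can be computed in
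$O(s^{\omega-2}n^2)$ operations. From this representation, $\mat M$ can be
multiplied
\begin{enumerate}
\item[a.] by an $n\times t$ matrix, $t\leq s$, in $O(st^{\omega-2}n)$ operations,
hence by a vector in $O(sn)$;
\item[b.] by an $n\times m$ matrix, $m\geq s$, in $O(s^{\omega-2}nm)$ operations;
\item[c.] by a matrix of order at most $s$ represented in the same way, with dense
output, in $O(s^{\omega-2}n^2)$ operations.
\end{enumerate}
\end{corollary}

\begin{proof}
Store the diagonal, and apply Theorem~\ref{th:main} to the two left triangular
matrices of Section~\ref{sec:left}, omitting one if it is zero. This also
gives~(a), as the analysis of Algorithm~\ref{alg:apply} uses $s$ only as an upper
bound on the order. For~(b), cut the operand into $\lceil m/s\rceil$ slices of
width at most $s$. For~(c), expand the second matrix by applying~(b) to the
identity, then apply~(b) again.
\end{proof}

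\end{document}
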